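# Active Learning for Generalized Linear Models without a Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner receives a pool of $n$ unlabelled points in $\mathbb R^d$ and queries $m$ labels in order to fit a generalized linear model. Chaudhuri, Kakade, Netrapalli and Sanghavi showed that two rounds of queries attain the optimal convergence rate once $m$ exceeds a threshold. This threshold grows with the condition number of the instance, and they asked whether a better first stage can lower it.

We determine how far it can be lowered. Let $M$ be the largest skewness in the family of label distributions, or $1$ if that is larger. Over all pools and all parameters, the best possible threshold is $\tilde\Theta(M^2d)$. Hence the dependence on conditioning can be removed for Gamma regression and for every log-concave family. No algorithm removes it for logistic or Poisson regression.

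Where it can be removed, the price is interaction. For a broad class of families that includes Gamma regression, the best threshold with $k$ rounds is $\tilde\Theta\big(d\,(n/d)^{1/(k-1)}\big)$. In particular, two rounds need $\Omega(n)$ labels, and a nearly linear threshold takes $\Theta(\log n/\log\log n)$ rounds.

## 1 Introduction

In pool-based active learning, the learner chooses which points of a pool $U$ to label, and is judged by its log-likelihood error over the whole pool. If $m$ points are sampled from a distribution $\Gamma$, the error of maximum likelihood is asymptotically proportional to $\mathrm{Tr}(I_\Gamma(\theta^*)^{-1}I_U(\theta^*))/m$, where $I$ denotes Fisher information. The best $\Gamma$ can be far better than uniform sampling, but it depends on the unknown parameter $\theta^*$.

Chaudhuri, Kakade, Netrapalli and Sanghavi [5] showed that two rounds suffice to match the best $\Gamma$. Their first round labels a uniform sample, and their second uses the design that is optimal for the resulting estimate. The guarantee starts to apply when the budget exceeds several instance-dependent quantities. These include the largest leverage in the pool and a multiple of $\mathrm{Tr}(I_U(\theta^*)^{-1})$. For fixed $d$ and $n$, this label requirement can be arbitrarily large. The last open question of [5] asks whether a better first stage reduces it on ill-conditioned instances.

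We study the strongest form of this question. We make no assumption on the pool or on $\theta^*$, and ask for the smallest budget, as a function of $d$ and $n$ alone, from which the optimal rate can be guaranteed. For generalized linear models (GLMs) with a scalar response, we prove three results.

First, if the label distributions have skewness at most $M$, then a $k$-round algorithm attains the optimal rate, including its leading constant, with $\tilde O(M^2k\,d\,(n/d)^{1/(k-1)})$ labels. With logarithmically many rounds, this is $\tilde O(M^2d)$.

Second, for every family and any number of rounds, $\Omega(M^2d)$ labels are necessary to come within any fixed factor of the optimal rate. So a label requirement that is free of conditioning exists if and only if the skewness is bounded.

Third, the dependence on $k$ is optimal up to logarithmic factors, for every family of bounded skewness whose labels are bounded on one side or whose natural parameter is restricted. For exponential regression and each $k\ge2$, there is a pool on which $k$ rounds have error $\Omega(d/m)$ and $k+1$ rounds have error $O(1/m)$. Thus the sufficiency of two rounds in [5] cannot be made uniform over instances unless the budget is comparable to the size of the pool.

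### 1.1 Related Work

The Fisher information ratio was proposed for active learning by Zhang and Oles [21], and [5] gave a finite-sample analysis. Chen and Biros [6] analyze it for multinomial logistic regression under sub-Gaussian assumptions. Li and Zhao [12] prove asymptotic optimality of greedy sequential designs on a fixed instance. Active regression with unknown noise levels is studied by Chaudhuri, Jain and Natarajan [4] and by Fontaine et al. [8]. These guarantees rely on distributional assumptions or have instance-dependent constants. Zhao [22] studies multi-stage Neyman allocation between two groups, where further rounds improve a lower order term. In our setting, further rounds change the leading term.

Bounded skewness is the self-concordance condition $|A'''|\le M(A'')^{3/2}$ of Nesterov and Nemirovskii [14], applied to the log-partition function $A$. It differs from the pointwise self-concordance assumed in [5], which is modelled on $|A'''|\lesssim A''$. Bubeck and Eldan [3] established it for log-concave families. Ostrovskii and Bach [16] showed that it shortens the pre-asymptotic phase of passive M-estimation under sub-Gaussian conditions on the design. We need no condition on the design, and we show that self-concordance is also necessary.

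For the logistic model, Jun et al. [9] show that pure exploration must pay for the inverse of the smallest label variance. This is the closest precedent for our second result. Zhou, Price and Nguyen [23] compete with the best active logistic learner at a given accuracy, up to polynomial factors, which is a different benchmark from the Fisher rate.

Several of our tools are borrowed. Our first stage rests on the leverage bound for uniform samples of Cohen et al. [7]. It uses that bound in a loop that samples, infers and discards, like the one of Kane et al. [10] for comparison queries. Plug-in estimates can have a bias that matters until $m$ is of order $d^2$ [17, 13]. We remove this bias by estimating each Taylor term with a product of independent means, as in Blanchet, Chen and Glynn [2]. Our round lower bound is a pointer-chasing argument [15], and tradeoffs of the form $n^{1/k}$ are familiar from multi-pass linear programming [1]. Our last round uses the design program of [5].

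## 2 The Model

We fix an exponential family $\{P_\eta\}$ on $\mathbb R$. It has density $\exp(\eta y-A(\eta))$ with respect to a measure that is not concentrated at one point. We assume that the family is regular, meaning that $J=\{\eta:A(\eta)<\infty\}$ is a nonempty open interval. Define

$$s(\eta)=A''(\eta)^{-1/2},\qquad \mathrm{sk}(\eta)=\frac{A'''(\eta)}{A''(\eta)^{3/2}},\qquad M=\max\Big\{1,\ \sup_{\eta\in J}|\mathrm{sk}(\eta)|\Big\}.$$

Here $s(\eta)$ is the asymptotic standard error per label for estimating $\eta$, and $\mathrm{sk}(\eta)$ is the skewness of $P_\eta$. We allow $M=\infty$. The Kullback–Leibler divergence is

$$D(\eta,\eta')=\mathrm{KL}(P_\eta\|P_{\eta'})=\int_\eta^{\eta'}(\eta'-u)A''(u)\,du. \tag{1}$$

A pool is a multiset $U=\{x_1,\dots,x_n\}$ that spans $\mathbb R^d$. A pool that does not span is regarded as a pool in its own span. The parameter space is all of $\Theta=\{\theta:x_i^\top\theta\in J\text{ for every }i\}$. A query at $x_i$ returns a draw from $P_{x_i^\top\theta^*}$. As in [5], a point may be queried repeatedly, with independent answers. The error of an estimate is its excess negative log-likelihood,

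$$\mathcal E(\theta)=L_U(\theta)-L_U(\theta^*)=\frac1n\sum_{i=1}^nD(x_i^\top\theta^*,x_i^\top\theta),$$

and $\mathcal E=\infty$ outside $\Theta$.

For a distribution $\Gamma$ on the pool, let $I_\Gamma(\theta)=\mathbb E_{x\sim\Gamma}[A''(x^\top\theta)xx^\top]$. We also write $U$ for the uniform distribution, and set

$$\tau(\theta)=\min_\Gamma\mathrm{Tr}\big(I_\Gamma(\theta)^{-1}I_U(\theta)\big)\le d.$$

The *optimal rate* is $\tau(\theta^*)/(2m)$. This is the benchmark of [5], with the factor $1/2$ from the quadratic expansion of (1) written out.

A *$k$-round learner* knows the family and the pool, and may be randomized. It submits $k$ batches, containing at most $m$ queries in total, and outputs any $\hat\theta$. The size and contents of a batch may depend on all earlier answers. The algorithm of [5] has $k=2$, and $k=\infty$ means that there is no limit on rounds.

**Definition 1 (Label requirement).** For $\rho\ge1$, let $m_k(d,n;\rho)$ be the least $m_0\ge d$ with the following property. For every $m\ge m_0$, and every pool of size at most $n$ and dimension at most $d$, some $k$-round learner with budget $m$ satisfies

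$$\Pr\big[\mathcal E(\hat\theta)\le\rho\,\tau(\theta^*)/m\big]\ge3/4\qquad\text{for all }\theta^*\in\Theta.$$

If there is no such $m_0$, the requirement is $\infty$.

Throughout, $C$ denotes an absolute constant and $C_\rho$ a constant depending only on $\rho$. Both may change from line to line. A tilde hides factors polylogarithmic in $n$.

## 3 Algorithm

The optimal design depends on $\theta^*$ only through the numbers $s_i=s(x_i^\top\theta^*)$. Our first stage learns all of them to within a factor $1\pm\epsilon$.

A single uniform sample cannot do this, because the $s_i$ may span arbitrarily many scales. It does determine most of them, and the learner can tell which ones. We therefore discard those points and repeat on the rest.

Fix $k\ge2$ and $\epsilon,\delta\in(0,1/10]$. For sufficiently large absolute constants $C_1,C_2$, put

$$\ell=\Big\lceil C_2\log\frac{nk}{\epsilon\delta}\Big\rceil,\qquad r_0=\Big\lceil\frac{C_1M^2\ell^4}{\epsilon^4}\Big\rceil,\qquad \phi=(n/d)^{1/(k-1)},\qquad g=\lceil4d\phi\rceil.$$

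Every round calls the following procedure. Its queries form a single batch.

**Procedure Fit$(\text{list},r)$.** Carry out Steps 1–3 for each entry $x_a$ of the list, using fresh labels.

1. Take $\lceil\epsilon r\rceil$ *preliminary* labels at $x_a$, with mean $\bar Y$. Let $\eta_0$ solve $A'(\eta_0)=\bar Y$, or let it be any point of $J$ if there is no solution. Set $\hat s_a=s(\eta_0)$.
2. Define coefficients $c_j$ by the Taylor expansion
$$(A')^{-1}\big(A'(\eta_0)+z/\hat s_a\big)=\eta_0+\hat s_a\Big(z+\sum_{j\ge2}c_jz^j\Big).$$
3. Take $\ell$ further groups of $\lfloor(r-\lceil\epsilon r\rceil)/\ell\rfloor$ labels each, with means $\bar Y_1,\dots,\bar Y_\ell$. Set $Z_j=\hat s_a(\bar Y_j-A'(\eta_0))$ and
$$\hat\eta_a=\eta_0+\hat s_a\Big(\frac1\ell\sum_{j=1}^\ell Z_j+\sum_{j=2}^\ell c_jZ_1\cdots Z_j\Big).$$

Now let $H=\sum_ax_ax_a^\top/\hat s_a^2$. Return the weighted least squares estimate $\tilde\theta=H^+\sum_ax_a\hat\eta_a/\hat s_a^2$. Also return the width function $w(x)=(x^\top H^+x)^{1/2}$, with $w(x)=\infty$ outside the range of $H$.

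The last round uses the Kiefer–Wolfowitz theorem [11]. It states that for finitely many vectors $z_i$ spanning $\mathbb R^d$, some distribution $\Gamma_G$ satisfies $z_i^\top(\mathbb E_{\Gamma_G}zz^\top)^{-1}z_i\le d$ for all $i$. Such a distribution is called G-optimal.

**Algorithm 1 (PeelAndDesign).**

1. Set $R=\{1,\dots,n\}$.
2. In each of rounds $1,\dots,k-1$, if $R$ is nonempty:
   - If $|R|\le g$, list all of $R$. Otherwise list $g\ell$ independent uniform draws from $R$. Run Fit$(\text{list},r_0)$.
   - For every $i\in R$ with $x_i^\top\tilde\theta\in J$ and $w(x_i)\le3s(x_i^\top\tilde\theta)$, record $\sigma_i=s(x_i^\top\tilde\theta)$ and remove $i$ from $R$.
3. If $R$ is still nonempty, stop with an arbitrary output. Otherwise define $\hat I_\Gamma=\mathbb E_{i\sim\Gamma}[x_ix_i^\top/\sigma_i^2]$.
4. Let $\Gamma_1$ minimize $\mathrm{Tr}(\hat I_\Gamma^{-1}\hat I_U)$, and let $\Gamma_G$ be G-optimal for the vectors $x_i/\sigma_i$. Set $\bar\Gamma=(1-\epsilon)\Gamma_1+\epsilon\Gamma_G$.
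5. In round $k$, list $L=\lceil2d\ell/\epsilon^3\rceil$ independent draws from $\bar\Gamma$. Output the estimate $\hat\theta$ returned by Fit$(\text{list},\lfloor(1-\epsilon)m/L\rfloor)$.

## 4 Performance Guarantees

We begin with the upper bound. All proofs are in Appendix A.

**Theorem 1.** Suppose $M<\infty$, $k\ge2$, and

$$m\ \ge\ C\,M^2\,\epsilon^{-7}\ell^5\,k\,d\,(n/d)^{1/(k-1)}.$$

Then Algorithm 1 uses at most $m$ labels in $k$ rounds. For every pool and every $\theta^*\in\Theta$, there is an event $G$ of probability at least $1-\delta$ such that

$$\mathbb E\big[\mathcal E(\hat\theta)\,\mathbf 1_G\big]\le(1+C\epsilon)\,\frac{\tau(\theta^*)}{2m}.$$

For Gaussian labels the Fisher information does not depend on $\theta^*$, and no interaction is needed. A lower bound on rounds must therefore exclude some families.

**Condition 1.** Either $J\ne\mathbb R$, or $A''(\eta)\to0$ in at least one of the limits $\eta\to\pm\infty$.

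This condition holds whenever the labels are bounded on one side. Indeed, if $J=\mathbb R$, then $P_\eta$ concentrates in mean square at that end of the support as $\eta$ tends to the corresponding infinity.

**Theorem 2.** For every $\rho\ge1$ there is a constant $C_\rho$ such that the following hold for every family, whenever $n\ge C_\rho d$.

(a) If $d\ge C_\rho$, then
$$m_\infty(d,n;\rho)\ \ge\ M^2d/C_\rho .$$
In particular, the label requirement is infinite when $M=\infty$.

(b) If Condition 1 holds, $k\ge2$ and $d\ge C_\rho k$, then
$$m_k(d,n;\rho)\ \ge\ \frac{d}{C_\rho k}\Big(\frac nd\Big)^{1/(k-1)}.$$

Take $\epsilon$ and $\delta$ to be small constants in Theorem 1 and apply Markov's inequality. This bounds $m_k(d,n;\rho)$ from above for $\rho\ge3$. Choosing $k=1+\lceil\log_2n\rceil$ bounds $m_\infty$, and we obtain matching estimates.

**Corollary 1.** Fix $\rho\ge3$, and let $d\ge C_\rho$ and $n\ge C_\rho d$. Then, uniformly over all families,

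$$m_\infty(d,n;\rho)=\tilde\Theta(M^2d).$$

For a fixed family with $M<\infty$ that satisfies Condition 1, and for $2\le k\le\min\{d/C_\rho,\log_2n\}$,

$$m_k(d,n;\rho)=\tilde\Theta\big(d\,(n/d)^{1/(k-1)}\big).$$

### 4.1 Discussions

Theorem 1 assumes no compactness of $\Theta$, no bound on leverage, and no lower bound on the Fisher information. Without compactness the error can be infinite, so the bound is stated on an event $G$. Unlike the good event of [5], $G$ also involves the last round. Its failure probability enters the label requirement only logarithmically.

The upper bound attains the leading constant. The lower bounds rule out every constant factor, for every estimator. Hence neither weakening the target nor leaving maximum likelihood lowers the requirement by more than logarithmic factors.

Under Condition 1, two rounds need $\Omega(n)$ labels and three rounds need $\Omega(\sqrt{nd})$. Suppose also that $M<\infty$ is fixed and $C_\rho\log n\le d\le\sqrt n$. Then $\Theta(\log n/\log\log n)$ rounds are necessary and sufficient for a requirement of $d\,\mathrm{polylog}(n)$.

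These lower bounds do not contradict [5]. That paper fixes the instance and lets $m$ grow, whereas our hard pools depend on $m$.

### 4.2 Proof Outline

The first two steps below give the upper bound. The remaining three give the lower bounds.

#### 4.2.1 Reducing to Weighted Least Squares

When $M<\infty$, polylogarithmically many labels at a point give an almost unbiased and almost efficient estimate of its natural parameter. This holds wherever that parameter lies in $J$. As a result, Fit behaves like linear regression with known variances.

**Lemma 1.** Suppose $M<\infty$ and $r\ge r_0$, and run Fit on a fixed list of length $L'\le\epsilon e^\ell$. With probability at least $1-L'e^{-\ell}$, the preliminary labels have both of the following properties.

- Every entry satisfies $|\hat s_a/s(x_a^\top\theta^*)-1|\le\epsilon$.
- Conditionally on these labels, every $x$ with $w(x)<\infty$ satisfies
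$$\mathbb E\big[(x^\top(\tilde\theta-\theta^*))^2\big]\le(1+C\epsilon)\frac{w(x)^2}{r},\qquad \Pr\Big[|x^\top(\tilde\theta-\theta^*)|>\frac{\epsilon\,w(x)}{3M}\Big]\le e^{-\ell}.$$

#### 4.2.2 Learning Every Variance

Consider the unknown vectors $x_i/s_i$. Whatever they are, all but an $O(d/g)$ fraction of them have leverage at most one with respect to a uniform sample of size $g$, in expectation. Step 2 removes every such point, so $R$ shrinks by a factor $\phi$ per round.

**Lemma 2.** Suppose $M<\infty$. With probability at least $1-\delta/2$, Step 2 of Algorithm 1 ends with $R=\emptyset$ and $|s_i/\sigma_i-1|\le\epsilon/2$ for all $i$.

#### 4.2.3 From One Hidden Bit to a Hard Pool

Both lower bounds start from a bit that is hard to learn, although the Fisher information suggests that it is easy.

**Definition 2 (Hard block).** A *block* with $p$ private coordinates lives in a space with basis $e_0,e_1,\dots,e_p$. It consists of finitely many *probe* vectors, a *target* $v=a_0e_0+(a_1-a_0)e_1$, and a finitely supported prior on $\theta$. Under the prior, $\theta_0=1$, the coordinate $\theta_1=\omega$ is a fair bit, and all natural parameters lie in $J$. The block is *$(k,N,\lambda,\gamma)$-hard* if:

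- **(B1)** $a_1-a_0=\lambda s(a_0)$, and $s(\eta)/s(a_0)\in[1/2,2]$ for all $\eta\in[a_0,a_1]$.
- **(B2)** For every $\theta$ in the support, there are probes $x,x'$ and a number $\Delta$ with $x'-x=\pm\Delta(e_1-\omega e_0)$ and $\Delta^2A''(x^\top\theta)\ge\gamma$.
- **(B3)** No $k$-round learner with $N$ queries to the probes and the target guesses $\omega$ with probability above $0.55$.

**Lemma 3.** Take a $(k,N,\lambda,\gamma)$-hard block with $N\ge1$, $p$ private coordinates and $n_1$ probes. Let $q\ge20$ satisfy $1+qp\le d$ and $n_0:=qn_1+2\le n/4$. Set $m=\lfloor Nq/20\rfloor$, so that $m\ge Nq/40$. Then there is a pool of size at most $n$ and dimension at most $d$, and a finite set $\Theta_0\subset\Theta$, with these properties:

1. Every $\theta\in\Theta_0$ has $\tau(\theta)\le8+256\,q\lambda^2/\gamma+16\,dn_0/n$.
2. For every $k$-round learner with budget $m$, some $\theta^*\in\Theta_0$ gives $\Pr[\mathcal E(\hat\theta)\ge\lambda^2/640]\ge1/3$.

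#### 4.2.4 Large Skewness Makes Fisher Information Misleading

Near a point of large skewness, there is a distribution whose variance comes mostly from labels too rare to be observed. Its Fisher information overstates what the learner can extract.

**Lemma 4.** Let $h\ge4$ and $S\ge(200h^2e^h)^{1/2}$. Suppose that $|\mathrm{sk}(\eta_0)|\ge S$ for some $\eta_0\in J$, and that (B1) can be satisfied with $\lambda=1/(2S)$. Then there is an $(\infty,N,\lambda,\gamma)$-hard block with one private coordinate and three probes, where

$$N=\Big\lfloor\frac{S^2}{100he^h}\Big\rfloor,\qquad\gamma=\frac{h^2e^h}{2S^2}.$$

#### 4.2.5 Hiding the Informative Points

In the second construction the information is real, but it sits at one unknown leaf of a tree of depth $k$. A query at any other leaf reveals almost nothing beyond the first level at which that leaf is wrong. A small batch therefore uncovers only one level.

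**Lemma 5.** Suppose $M<\infty$ and Condition 1 holds. Let $k\ge2$, $b'\ge2$ and $b\ge100b'M^2$ be integers. Then there is a $(k,N,\lambda,\gamma)$-hard block with $k+2$ private coordinates and $3b^{k-1}b'$ probes, where

$$N=\lfloor b/100\rfloor,\qquad\lambda^2=\frac1{1000N},\qquad\gamma=b'\lambda^2 .$$

## 5 Illustrative Examples

### 5.1 Standard Families

The Gamma family with shape $a$ has $A(\eta)=-a\log(-\eta)$ and skewness $2/\sqrt a$. It covers exponential regression ($a=1$) and centered Gaussian observations whose precision is linear in $x$ ($a=1/2$).

Every log-concave density on $\mathbb R$ has skewness at most $2$ in absolute value [3]. Exponential tilting preserves log-concavity, so every log-concave family has $M\le2$.

In the Bernoulli, binomial, Poisson and negative binomial families, the skewness diverges as the mean tends to zero. Corollary 1 then gives the following table. In the first row $s$ is constant, so the first stage is skipped.

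| Labels | $M$ | Label requirement with $k\ge2$ rounds |
|---|---|---|
| Gaussian with known variance | $1$ | $\tilde\Theta(d)$ |
| Gamma with fixed shape | finite | $\tilde\Theta(d(n/d)^{1/(k-1)})$ |
| Log-concave on an interval or half-line | at most $2$ | $\tilde\Theta(d(n/d)^{1/(k-1)})$ |
| Bernoulli, binomial, Poisson, negative binomial | $\infty$ | $\infty$ |

### 5.2 Specific Examples

**Exponential Regression.** Here $M=2$, and each additional round can be worth a factor of order $d$. Fix $k\ge2$ and let $d$ be large. Apply Lemmas 3 and 5 with

$$q=b'=\lfloor(d-1)/(k+2)\rfloor,\qquad b=d^3,\qquad n=dn_0.$$

Then $m=\Theta(d^4)$ and $\tau\le280$ on $\Theta_0$. Every $k$-round learner has error $\Omega(d/m)$ with probability at least $1/3$ for some $\theta^*\in\Theta_0$. This is the order of the asymptotic passive rate.

On the other hand, $n/d\le d^{3k-1}$. So Theorem 1 with $k+1$ rounds needs only $\tilde O(d^{4-1/k})$ labels. At the same budget $m$, it gives error $O(1/m)$ with probability at least $3/4$ throughout $\Theta_0$.

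**Logistic Regression.** The skewness at $\eta_0=-B$ is $S=2\sinh(B/2)$. For large $B$, apply Lemma 4 at this point with $a_0=0$. The second parameter $\eta_1$ in its proof lies in $(-B,0)$, because its symmetrized divergence from $\eta_0$ is below $1/4$. All logits of the hard instance therefore lie in $[-B,B]$. The proof of Theorem 2(a) then gives a label requirement of at least $e^Bd/C_\rho$, even for a fully sequential learner that knows $B$.

## 6 Conclusion

For scalar GLMs, the label requirement of [5] can be made independent of conditioning exactly when the skewness is bounded. The best requirement is then $\tilde\Theta(M^2d)$. Under Condition 1, a limit of $k$ rounds raises it to $\tilde\Theta(d(n/d)^{1/(k-1)})$.

Several questions remain. We have not optimized the logarithmic factors or the dependence on $\epsilon$. We show that $M^2$ and $(n/d)^{1/(k-1)}$ are each necessary, but not that their product is. The round complexity of non-Gaussian families that violate Condition 1 is open. So is the extension of Theorem 1 to vector-valued responses, such as Gaussian conditional random fields.

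## A Proofs

We use three standard results. Below, $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

- **Moments of sums [18].** For independent centered $\xi_a$ and $p\ge2$, we have $\|\sum_a\xi_a\|_p^2\le(p-1)\sum_a\|\xi_a\|_p^2$.
- **Matrix Chernoff bound [19].** Let $X_1,\dots,X_L$ be independent $d\times d$ matrices with $0\preceq X_a\preceq\kappa I$ and $\mathbb EX_a=I$. Then $\sum_aX_a\succeq(1-\epsilon)LI$, except with probability at most $d\,e^{-\epsilon^2L/(2\kappa)}$.
- **Pinsker's inequality [20].** Total variation distance is at most $\sqrt{\mathrm{KL}/2}$. Hence a fair bit cannot be guessed with probability above $\frac12+\frac12\sqrt{\mathrm{KL}/2}$, where KL is the divergence between the two conditional laws of the observations.

We also need the usual consequences of self-concordance.

**Lemma 6.** Suppose $M<\infty$ and $\eta\in J$. Let $Z=s(\eta)(Y-A'(\eta))$ for $Y\sim P_\eta$, and let $K(t)=\log\mathbb Ee^{tZ}$.

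1. The function $s$ tends to $0$ at any finite endpoint of $J$. If $|\eta'-\eta|\le t\,s(\eta)/M$ with $t\le1$, then $\eta'\in J$ and $|s(\eta')/s(\eta)-1|\le t/2$.
2. For $p\ge2$ and $r\ge M^2p$, the mean $\bar Z$ of $r$ independent copies of $Z$ satisfies $\|\bar Z\|_p\le C\sqrt{p/r}$.
3. For an absolute constant $C_0$ and all real $|z|<1/(C_0M)$, we have $(K')^{-1}(z)=z+\sum_{j\ge2}c_jz^j$, where $|c_j|\le(C_0M)^{j-1}$.

*Proof.* (1) We have $s'=-\mathrm{sk}/2$, so $s$ is $M/2$-Lipschitz. Since $J$ is open, Fatou's lemma gives $A\to\infty$ at a finite endpoint. Thus $A''$ is unbounded there, and the Lipschitz function $s$ tends to $0$. The endpoint is therefore at distance at least $2s(\eta)/M$ from $\eta$. The claim follows.

(2) We have $K(0)=K'(0)=0$ and $K''(t)=s(\eta)^2/s(\eta+ts(\eta))^2$. By part 1,

$$4/9\le K''(t)\le4\quad\text{and}\quad K(t)\le2t^2\qquad\text{for }|t|\le1/M. \tag{2}$$

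With $\mu=\sqrt{pr}$, this gives $\mathbb Ee^{\pm\mu\bar Z}\le e^{2p}$. Now use $|u|^p\le(p/(e\mu))^p(e^{\mu u}+e^{-\mu u})$.

(3) For complex $t$ with $|t|\le1/(4M)$, (2) gives

$$|\mathbb Ee^{tZ}-1|\le\mathbb E\big[e^{|tZ|}-1-|tZ|\big]\le\mathbb E\big[e^{|t|Z}+e^{-|t|Z}-2\big]\le5|t|^2<\tfrac12.$$

So $F(u)=M^2K(u/M)$ is holomorphic and bounded by $1$ on $|u|\le1/4$. It satisfies $F'(0)=0$ and $F''(0)=1$. By Cauchy's estimates, $|F''-1|\le1/2$ on a disc $|u|\le c$, where $c>0$ is absolute.

For $|z|\le c/2$, the map $u\mapsto u-F'(u)+z$ is a contraction of this disc. Its fixed point $\Psi(z)$ is holomorphic in $z$ and real for real $z$. It satisfies $F'(\Psi(z))=z$ and $|\Psi|\le c$. The $j$-th Taylor coefficient of $\Psi$ is therefore at most $c(2/c)^j$ in absolute value, and the first equals $1$. Finally, $(K')^{-1}(z)=\Psi(Mz)/M$. ∎

**Proof of Lemma 1.** We first consider a single entry. Write $\eta=x_a^\top\theta^*$ and $s=s(\eta)$, and drop the index $a$. Every smallness requirement below follows from $r\ge C_1M^2\ell^4/\epsilon^4$ with $C_1$ large.

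By Lemma 6(2) and Markov's inequality, with probability at least $1-e^{-\ell}$ the preliminary mean satisfies

$$s\,|\bar Y-A'(\eta)|\le\zeta_0:=C\sqrt{\ell/(\epsilon r)}.$$

We have $3M\zeta_0\le\epsilon$. By (2), $\eta_0$ then exists and $|\eta_0-\eta|\le3\zeta_0s$. Lemma 6(1) gives $|\hat s/s-1|\le\epsilon$. We condition on such preliminary labels from now on.

The variables $Z_j$ are i.i.d. with mean $z=\hat s(A'(\eta)-A'(\eta_0))$, and $|z|\le2\zeta_0$. By Lemma 6(2),

$$|z|\le\|Z_j\|_\ell\le\zeta:=C\ell/\sqrt{\epsilon r}.$$

Our choice of $r$ ensures that $C_0M\zeta\le1/e$ and $4C_0M\zeta^2\le\epsilon/\sqrt r$. Applying Lemma 6(3) at $\eta_0$ gives

$$\frac{\hat\eta-\eta}{\hat s}=\frac1\ell\sum_{j=1}^\ell(Z_j-z)+\sum_{j=2}^\ell c_j(Z_1\cdots Z_j-z^j)-\sum_{j>\ell}c_jz^j .$$

We bound the three terms in turn.

- The first is a centered average over at least $(1-2\epsilon)r$ labels. Its variance is at most $(1+C\epsilon)/r$, and its $L^\ell$ norm is at most $C\sqrt{\ell/r}$.
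- The second is centered, by independence. Its $L^\ell$ norm is at most $2\sum_{j\ge2}(C_0M)^{j-1}\zeta^j\le\epsilon/\sqrt r$.
- The third is deterministic. Its absolute value is at most $2C_0M\zeta^2e^{-(\ell-1)}\le e^{-\ell}/\sqrt r$.

Thus $\xi=(\hat\eta-\eta)/\hat s$ satisfies

$$|\mathbb E\xi|\le\frac{e^{-\ell}}{\sqrt r},\qquad\mathrm{Var}\,\xi\le\frac{1+C\epsilon}{r},\qquad\|\xi-\mathbb E\xi\|_\ell\le C\sqrt{\frac\ell r}. \tag{3}$$

Now take a union bound over the list, and condition on all preliminary labels. The variables $\xi_a$ are independent. For $x$ in the range of $H$,

$$x^\top(\tilde\theta-\theta^*)=\sum_a\alpha_a\xi_a,\qquad\alpha_a=\frac{x^\top H^+x_a}{\hat s_a},\qquad\sum_a\alpha_a^2=w(x)^2 .$$

By (3) and Cauchy–Schwarz, the squared bias is at most $L'e^{-2\ell}w(x)^2/r\le\epsilon\,w(x)^2/r$. Adding the variance proves the second moment bound.

The moment inequality for sums gives $\|x^\top(\tilde\theta-\theta^*)\|_\ell\le C\ell\,w(x)/\sqrt r$. This is at most $\epsilon\,w(x)/(3eM)$, so Markov's inequality proves the tail bound. ∎

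**Proof of Lemma 2.** Fix a round, and condition on the past and on the list. The list has length at most $g\ell\le5n\ell\le\epsilon e^\ell$. By Lemma 1, except with probability $(5n\ell+n)e^{-\ell}$, all the $\hat s_a$ are accurate to within $1\pm\epsilon$, and

$$|x_i^\top(\tilde\theta-\theta^*)|\le\frac{\epsilon\,w(x_i)}{3M}\qquad\text{for all }i. \tag{4}$$

Assume that this holds.

*Recorded values are accurate.* If $i$ is removed, the right side of (4) is at most $\epsilon\sigma_i/M$. Lemma 6(1), applied at $x_i^\top\tilde\theta$, gives $|s_i/\sigma_i-1|\le\epsilon/2$.

*Covered points are removed.* Let $z_i=x_i/s_i$. Say that the list *covers* $i$ if $z_iz_i^\top\preceq\sum_az_az_a^\top$. In that case $x_ix_i^\top\preceq(1+\epsilon)^2s_i^2H$, so $w(x_i)\le(1+\epsilon)s_i$. By (4) and Lemma 6(1), we get $x_i^\top\tilde\theta\in J$ and $s(x_i^\top\tilde\theta)\ge(1-\epsilon/2)s_i$. Hence $i$ passes the test in Step 2.

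*Most points are covered.* We follow the argument of [7]. Take $g+1$ independent uniform draws from $R$, and let $T$ be the sum of their matrices $zz^\top$. Their leverages $z^\top T^+z$ are exchangeable and sum to at most $d$. If the last leverage is at most $1/2$, then the last draw satisfies $zz^\top\preceq T/2$. This gives $zz^\top\preceq T-zz^\top$, so the first $g$ draws cover it.

The expected fraction of $R$ left uncovered by $g$ draws is therefore at most $2d/(g+1)\le1/(2\phi)$. By Markov's inequality, this fraction exceeds $1/\phi$ with probability at most $1/2$. A random list consists of $\ell$ independent groups of $g$ draws. So it leaves more than $|R|/\phi$ points uncovered with probability at most $2^{-\ell}$.

A union bound over the rounds gives total failure probability at most $\delta/2$. Outside the failure event, round $k-1$ starts with $|R|\le n/\phi^{k-2}=d\phi\le g$. All remaining points are then listed, and every listed point is covered. ∎

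**Proof of Theorem 1.** By the assumption on $m$, the first stage uses at most $(k-1)g\ell r_0\le\epsilon m$ labels. The last round uses at most $(1-\epsilon)m$. Its repetition count $r=\lfloor(1-\epsilon)m/L\rfloor$ satisfies $r\ge r_0$ and $Lr\ge(1-2\epsilon)m$. Also $L\le\epsilon e^\ell$.

Condition on the event of Lemma 2. Since $\hat I_{\bar\Gamma}\succeq\epsilon\hat I_{\Gamma_G}$, we have $x_i^\top\hat I_{\bar\Gamma}^{-1}x_i\le\sigma_i^2d/\epsilon$ for all $i$. The matrix Chernoff bound then gives

$$\sum_ax_ax_a^\top/\sigma_a^2\succeq(1-\epsilon)L\,\hat I_{\bar\Gamma},$$

except with probability $de^{-\ell}$. Let $G_0$ be the event that this inequality, the conclusion of Lemma 2, and the preliminary event of Lemma 1 in the last round all hold.

On $G_0$ we have $H\succeq(1+\epsilon)^{-4}(1-\epsilon)L\,\hat I_{\bar\Gamma}$. Using each of the two components of $\bar\Gamma$ in turn, we obtain

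$$w(x_i)^2\le\frac{1+C\epsilon}{L}\,x_i^\top\hat I_{\Gamma_1}^{-1}x_i\qquad\text{and}\qquad w(x_i)\le s_i. \tag{5}$$

Let $G$ be the event that $G_0$ holds and that (4) holds in the last round. Then

$$\Pr[G]\ge1-\delta/2-(d+L+n)e^{-\ell}\ge1-\delta.$$

On $G$, every $i$ satisfies $|x_i^\top(\hat\theta-\theta^*)|\le\epsilon s_i/M$. By Lemma 6(1) and (1), it follows that $\hat\theta\in\Theta$ and

$$\mathcal E(\hat\theta)\le\frac{1+C\epsilon}{2n}\sum_i\frac{(x_i^\top(\hat\theta-\theta^*))^2}{\sigma_i^2}.$$

The right side is nonnegative, so we may integrate it over the larger event $G_0$. Lemma 1 and (5) give

$$\mathbb E[\mathcal E(\hat\theta)\mathbf 1_G]\le\frac{1+C\epsilon}{2Lr}\,\mathbb E\big[\mathrm{Tr}(\hat I_{\Gamma_1}^{-1}\hat I_U)\mathbf 1_{G_0}\big].$$

On $G_0$, every $\Gamma$ satisfies $(1-\epsilon/2)^2I_\Gamma(\theta^*)\preceq\hat I_\Gamma\preceq(1+\epsilon/2)^2I_\Gamma(\theta^*)$. As in [5], comparing $\Gamma_1$ with the design that is optimal at $\theta^*$ bounds the trace by $(1+C\epsilon)\tau(\theta^*)$. ∎

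We now turn to the lower bounds.

**Proof of Lemma 3.** Take $q$ copies of the block that share $e_0$ and have disjoint private coordinates. Draw their parameters independently, and let $\Theta_0$ be the support of this prior. In copy $j$, write $v_j$ for the target, $\omega_j$ for the bit, and $f_j$ for the copy of $e_1$.

The pool contains all the probes, two *anchors* $a_0e_0$ and $a_1e_0$, and $\lfloor n/(2q)\rfloor$ copies of each target. The total number of targets lies between $n/4$ and $n/2$. There are $n_0\le n/4$ other points. So the targets form at least half of the pool.

*Part 1.* Fix $\theta\in\Theta_0$. Let $\Gamma$ put mass $1/4$ on each anchor, and mass $1/(8q)$ on each of the $2q$ probes supplied by (B2). Spread the remaining $1/4$ according to a G-optimal distribution for the vectors $x/s(x^\top\theta)$.

Write $\|x\|^2=x^\top I_\Gamma(\theta)^{-1}x$. Then $\tau(\theta)$ is at most the pool average of $\|x\|^2/s(x^\top\theta)^2$. This ratio is at most $4d$ at every point. Hence the $n_0$ points that are not targets contribute at most $16dn_0/n$.

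A point of mass at least $\pi$ satisfies $\|x\|\le s(x^\top\theta)/\sqrt\pi$. The two probes in (B2) have the same natural parameter, and there $s\le|\Delta|/\sqrt\gamma$. Therefore $\|f_j-\omega_je_0\|\le2\sqrt{8q/\gamma}$. Now write

$$v_j=a_{\omega_j}e_0+(a_1-a_0)(f_j-\omega_je_0).$$

By (B1), $a_1-a_0\le2\lambda s(a_{\omega_j})$. It follows that

$$\frac{\|v_j\|^2}{s(a_{\omega_j})^2}\le\Big(2+4\lambda\sqrt{8q/\gamma}\Big)^2\le8+\frac{256q\lambda^2}{\gamma}.$$

*Part 2.* Given a learner, define $\hat\omega_j$ by comparing $v_j^\top\hat\theta$ with $(a_0+a_1)/2$. Let $N_j$ be the number of queries made in copy $j$.

We turn this learner into a learner for the single block $j$. It draws the parameters of the other copies from the prior, and simulates their labels and those of the anchors. It gives up if a batch would bring $N_j$ above $N$, and otherwise outputs $\hat\omega_j$. By (B3),

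$$\Pr[\hat\omega_j\ne\omega_j]+\Pr[N_j>N]\ge0.45.$$

At most $m/N\le q/20$ copies have $N_j>N$. So the expected fraction of wrong bits is at least $0.4$. This fraction is therefore at least $0.1$ with probability at least $1/3$. The same holds for some fixed $\theta^*\in\Theta_0$.

If $\hat\omega_j\neq\omega_j$, then (1) and (B1) show that the error at $v_j$ is at least

$$\frac12\Big(\frac{a_1-a_0}{2}\Big)^2\frac1{4s(a_0)^2}=\frac{\lambda^2}{32}.$$

The targets form at least half of the pool, so $\mathcal E(\hat\theta)\ge\lambda^2/640$ on this event. ∎

Both hard blocks use probes arranged in *triples*

$$x,\qquad x+\Delta e_1,\qquad x+\Delta(e_0-e_1). \tag{6}$$

Their natural parameters are $x^\top\theta$, $x^\top\theta+\Delta\omega$ and $x^\top\theta+\Delta(1-\omega)$. Condition (B2) holds at $\theta$ as soon as one triple has $\Delta^2A''(x^\top\theta)\ge\gamma$. To see this, take $x'$ to be the second probe if $\omega=0$ and the third if $\omega=1$.

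**Proof of Lemma 4.** Let $Y\sim P_{\eta_0}$ and $Z=\pm s(\eta_0)(Y-A'(\eta_0))$, with the sign chosen so that $\mathbb EZ^3\ge S$. Put $\Phi(t)=\mathbb Ee^{tZ}$.

The function $\log\Phi''(t)=\log\mathbb E[Z^2e^{tZ}]$ is convex. It vanishes at $0$, and its slope there is at least $S$. So $\log\Phi''(t)\ge St$ for $t\ge0$.

The function $t^2\Phi''(t)$ is continuous and unbounded on the positive part of its domain. When that part is bounded, this follows from regularity, which gives $\Phi\to\infty$ at its end. We can therefore choose $t>0$ with $t^2\Phi''(t)=2\gamma$. Let $h'=\log\Phi''(t)$. Then

$$\frac{h^2e^h}{S^2}=t^2e^{h'}\le\frac{h'^2e^{h'}}{S^2},$$

so $h'\ge h$. By convexity, $\Phi''(u)\le e^{h'u/t}$ on $[0,t]$. Since $\Phi'(0)=0$, integration gives

$$t\Phi'(t)\le\frac{t^2e^{h'}}{h'}\le\frac{2\gamma}{h}\le\frac1{800},\qquad1\le\Phi(t)\le1+\frac1{800}.$$

Set $\eta_1=\eta_0\pm t\,s(\eta_0)$, with the same sign as in $Z$. Then

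$$(\eta_1-\eta_0)^2A''(\eta_1)=\frac{t^2\Phi''(t)}{\Phi(t)}-\Big(\frac{t\Phi'(t)}{\Phi(t)}\Big)^2\ge\gamma,$$

while

$$D(\eta_0,\eta_1)+D(\eta_1,\eta_0)=\frac{t\Phi'(t)}{\Phi(t)}\le\frac{2\gamma}{h}=\frac{he^h}{S^2}.$$

Use the single triple (6) with $x=\eta_1e_0$ and $\Delta=\eta_0-\eta_1$, together with a target that satisfies (B1). The first of these two bounds gives (B2).

Every probe has natural parameter $\eta_0$ or $\eta_1$. By (1) and (B1), a target label has divergence at most $2\lambda^2\le he^h/S^2$ between the two values of $\omega$. So each label contributes at most $he^h/S^2$. By the chain rule, $N$ adaptive queries give total divergence at most $0.01$. Pinsker's inequality yields (B3). ∎

**Proof of Lemma 5.** The assumption on $b$ gives $\lambda\le\sqrt\gamma\le1/M$. By Lemma 6(1), any $a_0\in J$ satisfies (B1).

Replacing $y$ by $-y$ and $x$ by $-x$ reflects the family without changing the problem. So we may assume one of two cases: either $J=\mathbb R$ and $s(\eta)\to\infty$ as $\eta\to+\infty$, or $\eta_-:=\inf J$ is finite.

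*Choice of scales.* We choose $\bar\eta\in J$ and $\Lambda_1,\dots,\Lambda_k>0$. Write

$$\Delta=\sqrt\gamma\,s(\bar\eta),\qquad T_l=\Delta+b^2\sum_{i>l}\Lambda_i\quad(0\le l\le k).$$

We require that $[\bar\eta,\bar\eta+T_0]\subset J$ and that

$$s(\eta)\ge100N\,T_l\qquad\text{for }\eta\in[\bar\eta+\Lambda_l,\ \bar\eta+T_{l-1}],\quad l=1,\dots,k. \tag{7}$$

In the first case, fix any $\bar\eta$. Choose $\Lambda_k,\Lambda_{k-1},\dots,\Lambda_1$ in this order, each large enough for (7). This is possible because $T_l$ involves only the scales already chosen.

In the second case, let $E_l=[\eta_-+\Lambda_l,\ \eta_-+(b^2+1)\Lambda_l]$. Choose $\Lambda_1,\dots,\Lambda_k$ in this order, and then $\bar\eta-\eta_-$. Take each small enough in terms of the earlier choices that, for all $l$, we have $E_l\subset J$ and

$$T_l+(\bar\eta-\eta_-)\le\min\Big\{\Lambda_l,\ \frac{\min_{E_l}s}{100N}\Big\}.$$

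This is possible because $s$ has a positive minimum on the compact set $E_l$, and $\Delta\to0$ as $\bar\eta\downarrow\eta_-$ by Lemma 6(1). The interval in (7) is then contained in $E_l$, so (7) holds.

*The block.* An *address* is an element of $[b]^{k-1}\times[b']$. The prior draws a uniform address $u^*$, independently of $\omega$. Besides $\omega$, the private coordinates of $\theta$ are $u_1^*,\dots,u_k^*$ and $\sum_l\Lambda_l(u_l^*)^2$.

Expanding the squares shows that for each address $u$ there is a fixed vector $x_u$ with

$$x_u^\top\theta=\bar\eta+\sum_{l=1}^k\Lambda_l(u_l-u_l^*)^2$$

for every $\theta$ in the support. The probes are the triples (6) built on all the vectors $x_u$. Their natural parameters lie in $[\bar\eta,\bar\eta+T_0]$. The triple at $u^*$ gives (B2).

*Proof of (B3).* We change the answers to the learner's queries in two steps.

First, suppose a probe has address $u\ne u^*$, and let $l$ be the first level with $u_l\ne u_l^*$. Answer it using the natural parameter $\bar\eta+\Lambda_l(u_l-u_l^*)^2$. This differs from the true parameter by at most $T_l$, and both lie in the interval of (7). By (1) and Pinsker's inequality, the law of each label changes by at most $1/(100N)$ in total variation. The learner's success probability therefore changes by at most $0.01$.

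Second, call a probe query in round $t\le k-1$ *lucky* if its address agrees with $u^*$ in the first $t$ levels. Answer every lucky query by a draw from $P_{\bar\eta}$.

After both changes, the law of an answer in round $t\le k-1$ is determined by the query, by $\omega$, and by $u_1^*,\dots,u_t^*$. By induction, for each $t\le k$, the batch of round $t$ is independent of $u_t^*$, even conditionally on $\omega$.

The expected number of lucky queries is therefore at most $N/b\le0.01$. The experiments before and after the second change can be coupled to agree until the first lucky query. So this change also costs at most $0.01$.

In the final experiment, compare the joint laws of $u^*$ and the transcript under $\omega=0$ and $\omega=1$. Only two kinds of answers depend on $\omega$.

- A target label contributes divergence at most $2\lambda^2$.
- A probe label at address $u^*$ in round $k$ contributes at most $2\gamma$, because $s\ge s(\bar\eta)/2$ on $[\bar\eta,\bar\eta+\Delta]$. The last batch is independent of $u_k^*$, so the expected number of these labels is at most $N/b'$.

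By the chain rule, the total divergence is at most $2N\lambda^2+2N\gamma/b'=0.004$. The success probability in the original experiment is thus at most $\frac12+\frac12\sqrt{0.002}+0.02<0.55$. ∎

**Proof of Theorem 2.** In the setting of Lemma 3, every $\theta\in\Theta_0$ satisfies

$$\frac{\tau(\theta)/m}{\lambda^2/640}\ \le\ C\Big[\frac1{N\gamma}+\frac1{N\lambda^2}\Big(\frac1q+\frac{dn_0}{qn}\Big)\Big]. \tag{8}$$

If the right side is below $1/\rho$, the guarantee of Definition 1 fails at budget $m$. In that case $m_k(d,n;\rho)>m\ge Nq/40$.

*Part (a).* Let $h=C_3\rho$, where $C_3$ is a large absolute constant.

If $M<\infty$, put $S=M/2$. We may assume that $S^2\ge200h^2e^h$, since otherwise the claim follows from $m_\infty\ge d$. Some $\eta_0$ then has $|\mathrm{sk}(\eta_0)|\ge S$. By Lemma 6(1), (B1) holds with $\lambda=1/(2S)=1/M$.

If $M=\infty$, fix any $a_0\in J$. By continuity of $s$, the hypotheses of Lemma 4 hold for every sufficiently large $S$.

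Apply Lemmas 3 and 4 with $q=d-1$, so that $n_0\le4q$. We have

$$N\ge\frac{S^2}{200he^h},\qquad N\gamma\ge\frac h{400},\qquad N\lambda^2\ge\frac1{800he^h}.$$

The right side of (8) is therefore at most $C/h+Che^h(1/d+d/n)$. This is below $1/\rho$ when $C_3$ is large and both $d$ and $n/d$ are at least $C_\rho$. Hence $m_\infty\ge Nq/40\ge S^2d/C_\rho$. When $M=\infty$, let $S\to\infty$.

*Part (b).* Set

$$b'=\lceil C_3\rho\rceil,\qquad b=\Big\lfloor\Big(\frac{n}{b'^2d}\Big)^{1/(k-1)}\Big\rfloor,\qquad q=\Big\lfloor\frac{d-1}{k+2}\Big\rfloor\ge\frac d{4k}.$$

Suppose first that $b<100b'M^2$, which includes the case $M=\infty$. Then $(n/d)^{1/(k-1)}\le b'^2(b+1)\le C_\rho M^2$. Since $m_k\ge m_\infty$, the claim follows from part (a).

Otherwise, apply Lemmas 3 and 5. We have

$$n_0\le4qb^{k-1}b'\le\frac{4qn}{b'd}\le\frac n4,\qquad N\lambda^2=\frac1{1000},\qquad N\gamma=\frac{b'}{1000}.$$

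The right side of (8) is at most $C(1/b'+1/q)$. This is below $1/\rho$ when $C_3$ is large and $d\ge C_\rho k$. We conclude that

$$m_k(d,n;\rho)\ \ge\ \frac{Nq}{40}\ \ge\ \frac{bd}{Ck}\ \ge\ \frac{d}{C_\rho k}\Big(\frac nd\Big)^{1/(k-1)}.\qquad∎$$
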